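# On Generalized Neural Collapse and the Tammes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the cross-entropy loss over unit-norm features and classifiers produces a regular simplex when the number of classes $C$ is at most $d+1$, where $d$ is the feature dimension. For larger $C$, experiments suggest a *generalized neural collapse* at low temperature, in which every feature merges with its classifier vector. This has been proved only for $d=2$ and for $C\le 2d$. We prove it for all $d\ge2$, all $C$ and all class sizes, and show that the limits solve the Tammes problem. We also prove the conjectured equivalence of softmax codes and optimal spherical codes, up to the positions of rattlers. At fixed temperature, we bound the minimal loss on both sides by a Gaussian energy, using a reversed Jensen inequality. The bounds show that the cross-polytope, the $E_8$ roots and all other sharp configurations are exact minimizers at every temperature. The cross-polytope case settles a conjecture of Cho et al.

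## 1 Introduction

The softmax cross-entropy with normalized features is a standard loss in face recognition, retrieval and contrastive pretraining (Radford et al., 2021). When $C\le d+1$, its minimizers exhibit *neural collapse* (Papyan et al., 2020; Lu & Steinerberger, 2022). The features of each class coincide, they equal the classifier vector of that class (*self-duality*), and these vectors form a regular simplex. In the applications above, however, $C$ is far larger than $d$.

Jiang et al. (2024) observed that collapse and self-duality persist for large $C$ at low temperature. They proved that the classifier tends to a *softmax code*, a maximizer of the one-vs-rest margin. To obtain self-duality, they needed the absence of rattlers and the conjecture that softmax codes are the solutions of the Tammes problem. They verified both conditions for $d=2$ and $C\le d+1$, and Alcala et al. (2026) extended this to $C\le2d$.

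Less is known at fixed temperature. Cho et al. (2023) left the case $C>d+1$ open and conjectured that minimizers are self-dual and antipodal when $C=2d$. Lu & Steinerberger (2022) obtained uniformity as $C\to\infty$, but only after imposing self-duality.

Two obstacles are common to these works. Jensen's inequality bounds the loss by a pairwise energy from above, whereas optimality requires a lower bound. Moreover, the loss involves two point sets and an energy involves one. This leaves a basic question: *which configurations minimize the cross-entropy when the classes outnumber the dimensions?*

We approach it with an idea of Bao et al. (2022), who studied the number of negative samples in contrastive learning. They paired a log-sum-exp with its reflection in order to apply Jensen's inequality in the opposite direction. Here, transposing the logit matrix plays the role of the reflection. This leaves only the symmetric part of the matrix, which is controlled by a single set of points (Theorems 1 and 2).

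The same symmetrization proves generalized neural collapse without further conditions (Theorem 3) and identifies softmax codes up to rattlers (Theorem 4). The energy bounds give exact minimizers at every temperature (Theorem 5) and describe the limit of many classes (Theorem 6).

## 2 Formulation of Neural Collapse

**Notation.** Throughout, $d\ge2$, $C\ge2$, and $\beta>0$ is the inverse temperature. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform probability measure. A configuration is a tuple $X=(x_c)\in\mathbb S^C$, with repetitions allowed. We write $u$ for the uniform probability vector on $[C]$, $\mathrm{Ent}$ for the Shannon entropy, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Cross-entropy loss.** Class $c$ has a classifier vector $w_c\in\mathbb S$ and $n_c\ge1$ features $h_{c,i}\in\mathbb S$. Put $n=\sum_cn_c$ and $\pi_c=n_c/n$. The loss is
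$$\frac1n\sum_{c,i}\ell_c(h_{c,i}),\qquad \ell_c(h):=\ln\sum_{j\in[C]}e^{\beta\langle h,\,w_j-w_c\rangle}.\tag{1}$$
At a global minimizer, all features of class $c$ equal one vector $h_c$ (Lemma 1). It therefore suffices to study
$$R(H,W):=\sum_c\pi_c\ell_c,\qquad \ell_c:=\ell_c(h_c).$$
For $\pi=u$, this is also the InfoNCE loss of two encoders on a batch of $C$ pairs.

**Spherical codes and softmax codes.** Define
$$\delta(X):=\min_{c\ne j}\big(1-\langle x_c,x_j\rangle\big),\qquad \rho(X):=\min_c\operatorname{dist}\big(x_c,\operatorname{conv}\{x_j\}_{j\ne c}\big).$$
The Tammes problem asks for $\delta^*:=\max_X\delta(X)>0$. Its solutions are called *optimal codes*, and the maximizers of $\rho$ are called *softmax codes*. An index $c$ is a *rattler* of an optimal code $X$ if $1-\langle x_c,x_j\rangle>\delta^*$ for all $j\ne c$.

**Gaussian energy.** Let $k(x,y):=e^{-\beta\|x-y\|^2/2}=e^{\beta(\langle x,y\rangle-1)}$. For a probability vector $p$, set
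$$E(X,p):=\sum_{c,j}p_cp_jk(x_c,x_j),\qquad E(X):=E(X,u),\qquad U(X):=\ln\big(C\,E(X)\big).$$
Up to a constant, $U$ is the uniformity loss of Wang & Isola (2020).

The number $E_\sigma:=\int k(x,y)\,d\sigma(y)$ does not depend on $x$, and $E_\sigma\ge e^{-\beta}$ by Jensen's inequality. For a signed measure $\nu$ on $\mathbb S$, put
$$\|\nu\|_k^2:=\iint k\,d\nu\,d\nu=e^{-\beta}\sum_{r\ge0}\frac{\beta^r}{r!}\Big\|\int x^{\otimes r}d\nu\Big\|^2.\tag{2}$$
If $\mu_{X,p}$ places mass $p_c$ at $x_c$, then $E(X,p)-E_\sigma=\|\mu_{X,p}-\sigma\|_k^2\ge0$.

## 3 Surrogate Bounds for Cross-Entropy

This section states the bounds and their consequences. The proofs are in Appendix B.

### 3.1 Assumptions

**Unconstrained features.** As in the works on minimizers cited above, the features are free variables (Mixon et al., 2020). Our results concern global minimizers and say nothing about training dynamics.

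**Normalization.** All vectors have unit norm and there is no bias, as in Jiang et al. (2024). Appendix C treats weight decay with biases, as well as the symmetric CLIP loss.

**Class sizes.** Theorems 1 and 3 allow any class sizes. Theorems 2, 5 and 6 assume $\pi=u$.

### 3.2 Main Results

For $h,w\in\mathbb S$ with $t=\langle h,w\rangle$, define
$$m(h,w):=\tfrac12(h+sw),\qquad s:=\sqrt{3+t^2}-t.$$
This is the midpoint of $h$ and $w$, pushed in the direction $w$ until it reaches the sphere. The map is continuous and $m(w,w)=w$. Given $(H,W)$, write
$$m_c:=m(h_c,w_c),\qquad M:=(m_c),\qquad \varepsilon_c:=\|h_c-w_c\|^2,\qquad \lambda_{cj}:=\frac{\varepsilon_c+\varepsilon_j}{16}\in[0,\tfrac12].$$

The first result bounds the loss from below by an energy of $M$.

**Theorem 1.** *For any $(H,W)$, let $p$ be the probability vector with $p_c\propto e^{-\ell_c}$. Then*
$$R(H,W)\ge \mathrm{Ent}(\pi)+\mathrm{KL}(\pi\|p)+\ln\sum_{c,j}p_cp_j\,k(m_c,m_j)^{1-\lambda_{cj}}.$$

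Since $k\le1$, the last sum is at least $E(M,p)$. A failure of self-duality thus acts like a rise in temperature. The next result shows that the bound loses little.

**Theorem 2.** *Let $\pi=u$. Then $R(X,X)\le U(X)$ for every $X$, and*
$$\min U-\Delta\le\min R\le\min U,\qquad \Delta:=\ln\Big(1+\frac1{4\max\{1,CE_\sigma\}}\Big)\le\ln\frac54.$$

We now turn to low temperature, where we obtain our main result.

**Theorem 3 (generalized neural collapse).** *Fix $d$, $C$ and the class sizes. As $\beta\to\infty$, every accumulation point of global minimizers of (1) satisfies $h_{c,i}=w_c$ for all $c,i$, and its classifier $W$ is an optimal code.*

**Theorem 4.** *For all $d$ and $C$, the following hold.*

1. *$\max\rho=\delta^*$, and every optimal code is a softmax code.*
2. *For every softmax code $W$, there is an optimal code $M$ such that $w_c=m_c$ whenever $c$ is not a rattler of $M$.*
3. *If every optimal code has at most one rattler, then the softmax codes are exactly the optimal codes.*

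For certain sizes, the minimizers can be found at every temperature. A finite subset of $\mathbb S$ is *sharp* if $r$ inner products occur between its distinct points and it is a spherical $(2r-1)$-design (Cohn & Kumar, 2007).

**Theorem 5.** *Let $\pi=u$, and let $X$ be a sharp configuration of $C$ points, or the regular 600-cell with $(d,C)=(4,120)$. For every $\beta>0$, we have $\min R=U(X)$. The minimizers are exactly the pairs $(W,W)$ in which $W$ is a sharp configuration of $C$ points, or a regular 600-cell, respectively.*

The last result is a stability estimate, which is useful when $C$ is large.

**Theorem 6.** *Let $\pi=u$ and $G(H,W):=R(H,W)-\ln(CE_\sigma)$. There is a constant $\kappa_\beta>0$, depending only on $\beta$, such that every $(H,W)$ satisfies*
$$\frac1C\sum_c\|h_c-w_c\|^2+\|\mu_{W,u}-\sigma\|_k^2\le\kappa_\beta\,G(H,W).$$
*Moreover, $\min G\le e^\beta/C$.*

### 3.3 Discussion

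**Gap between upper and lower bounds.** The gap $\Delta$ is below $0.224$ for all $d$, $C$ and $\beta$, and it is $O(C^{-1})$ at fixed $\beta$. In the cases of Theorem 5, the two minima are equal.

**The role of rattlers.** If an optimal code has a rattler $c$, then $h_c$ can be tilted away from $w_c$ without lowering the minimum margin. The limiting max-margin problem then has solutions that are not self-dual, so Theorem 3 cannot be deduced from that problem alone. Our proof compares losses at finite $\beta$, one pair of classes at a time.

**Exact minimizers.** Theorem 5 covers all regular polygons, simplices and cross-polytopes, the icosahedron, the 600-cell, and the minimal vectors of the $E_8$ and Leech lattices. In these cases the minimizer is unique up to isometry and relabeling (Cohn & Kumar, 2007, Theorem 1.2). For example,
$$\min R=\begin{cases}\ln\big(1+(2d-2)e^{-\beta}+e^{-2\beta}\big),&C=2d,\\[2pt] \ln\big(1+56e^{-\beta/2}+126e^{-\beta}+56e^{-3\beta/2}+e^{-2\beta}\big),&(d,C)=(8,240).\end{cases}$$
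Together with Appendix C.1, the first case proves the conjecture of Cho et al. (2023).

**Many classes.** Fix $d$ and $\beta$. By Theorem 6, minimizers have mean squared misalignment $O(C^{-1})$. By (2), all moments of $\mu_{W,u}$ converge to those of $\sigma$, so the classifier becomes uniformly distributed.

## 4 Comparison with Existing Work

**Comparison of regimes.** The table lists the closest results for $C>d+1$.

| Regime | Earlier result | This paper |
|---|---|---|
| $\beta\to\infty$ | Self-duality for $d=2$ (Jiang et al., 2024) and $C\le2d$ (Alcala et al., 2026) | All $d$, $C$ and class sizes |
| $\max\rho$, fixed $d$ | Order between $C^{-2/(d-1)}$ and $C^{-1/(d-1)}$ (Jiang et al., 2024) | Exactly $\delta^*$, of order $C^{-2/(d-1)}$ |
| Fixed $\beta$ and $C$ | Cross-polytope, assuming self-duality and antipodality (Cho et al., 2023) | All sharp configurations, with neither assumption |
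| $C\to\infty$ | Uniformity, assuming $H=W$ (Lu & Steinerberger, 2022) | Uniformity and asymptotic self-duality |

**Sources of the method.** The reflection inequality in Lemma 2 is a weighted form of the log-sum-exp lemma of Bao et al. (2022). For symmetric matrices and $\pi=u$, the bound obtained from Lemma 2 by minimizing over $p$ also follows from the maximum diversity theorem of Leinster & Meckes (2016). Passing from pairs of vectors to their midpoints goes back to Minty (1962), and Lemma 3 adapts this device to the sphere. The inequality $R(X,X)\le U(X)$ appears in Lu & Steinerberger (2022). Lemma 4 is pipage rounding (Ageev & Sviridenko, 2004).

**Related literature.** Liu et al. (2023) and Koromilas et al. (2024) applied universal optimality to objectives that are pairwise energies by design. Zhou et al. (2022, Theorem 2.2) asserted that maximizing the sample margin yields a Tammes solution. Jiang et al. (2024), who cite that paper, and Alcala et al. (2026) treat this statement as open, and we do not rely on it. Appendix D addresses a related problem of Bangachev et al. (2025).

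**Remark.** Jiang et al. (2024) state their conjecture as an equality of the two solution sets. Theorem 4 proves this equality under a hypothesis weaker than the absence of rattlers, which their self-duality theorem assumes. We do not prove it when an optimal code has two or more rattlers, and Appendix C.3 shows how it could fail there. Theorem 3 has no such restriction.

## 5 Conclusion

A reversed Jensen inequality and a midpoint map reduce the cross-entropy of two point sets to the Gaussian energy of one. This reduction establishes generalized neural collapse for any number of classes, with the Tammes problem as its limit. At fixed temperature, it identifies the exact minimizers whenever a sharp configuration exists. For other sizes it determines the minimal loss from the minimal energy to within $\ln(5/4)$.

## References

- Ageev, A., Sviridenko, M. Pipage rounding. *J. Comb. Optim.* 8, 2004.
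- Alcala, J., et al. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
- Bangachev, K., Bresler, G., Noman, I., Polyanskiy, Y. Global minimizers of sigmoid contrastive loss. *NeurIPS*, 2025.
- Bao, H., Nagano, Y., Nozawa, K. On the surrogate gap between contrastive and supervised losses. *ICML*, 2022.
- Cho, J., et al. Mini-batch optimization of contrastive loss. arXiv:2307.05906, 2023.
- Cohn, H., Kumar, A. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20, 2007.
- Graham, R., Sloane, N. Penny-packing and two-dimensional codes. *Discrete Comput. Geom.* 5, 1990.
- Jiang, J., et al. Generalized neural collapse for a large number of classes. *ICML*, 2024.
- Koromilas, P., et al. Bridging mini-batch and asymptotic analysis in contrastive learning. arXiv:2405.18045, 2024.
- Leinster, T., Meckes, M. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.
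- Liu, W., Yu, L., Weller, A., Schölkopf, B. Generalizing and decoupling neural collapse via hyperspherical uniformity gap. arXiv:2303.06484, 2023.
- Lu, J., Steinerberger, S. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.* 59, 2022.
- Minty, G. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- Mixon, D., Parshall, H., Pi, J. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
- Papyan, V., Han, X., Donoho, D. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117, 2020.
- Radford, A., et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- Wang, T., Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Zhou, X., et al. Learning towards the largest margins. arXiv:2206.11589, 2022.

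# Appendix

## A Useful Lemmas

**Lemma 1.** *At any global minimizer of (1), the features of each class coincide.*

*Proof.* If all $w_j$ are equal, the loss is $\ln C$. A self-dual configuration of distinct points does better, so the $w_j$ are not all equal at a minimizer.

Fix $c$. The function $\ell_c$ is convex on $\mathbb R^d$. It is strictly decreasing in the direction $w_c$, because $\langle w_c,w_j-w_c\rangle\le0$ for all $j$, strictly for some $j$. Each $h_{c,i}$ minimizes $\ell_c$ on $\mathbb S$. If two of them differed, their average would lie in the open unit ball and have no larger loss. Moving it in the direction $w_c$ until it meets $\mathbb S$ would give a strictly smaller loss, a contradiction. ∎

**Lemma 2 (reversed Jensen inequality).** *Let $Z\in\mathbb R^{C\times C}$, $\ell_c=\ln\sum_je^{Z_{cj}}$ and $p_c\propto e^{-\ell_c}$. For every probability vector $\pi$,*
$$\sum_c\pi_c\ell_c\ge\mathrm{Ent}(\pi)+\mathrm{KL}(\pi\|p)+\ln\sum_{c,j}p_cp_je^{(Z_{cj}+Z_{jc})/2}.$$

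*Proof.* For positive weights $q$, let $\mathrm{LSE}_q(z):=\ln\sum_iq_ie^{z_i}$. The Cauchy–Schwarz inequality gives the reflection inequality
$$\mathrm{LSE}_q(z)+\mathrm{LSE}_q(-z)\ge2\ln\sum_iq_i.\tag{3}$$
Let $T=\sum_ce^{-\ell_c}$, so that $p_ce^{\ell_c}=1/T$ for all $c$. Then
$$\sum_c\pi_c\ell_c=\mathrm{Ent}(\pi)+\mathrm{KL}(\pi\|p)+\ln\frac1T,\qquad \frac1T=\sum_cp_c^2e^{\ell_c}=\sum_{c,j}p_c^2e^{Z_{cj}}.$$
Hence $\ln(1/T)=\mathrm{LSE}_q(z)$, where
$$q_{cj}=p_cp_je^{(Z_{cj}+Z_{jc})/2},\qquad z_{cj}=\ln\frac{p_c}{p_j}+\frac{Z_{cj}-Z_{jc}}2.$$
Since $q$ is symmetric and $z$ is antisymmetric, $\mathrm{LSE}_q(-z)=\mathrm{LSE}_q(z)$. Now (3) gives $\ln(1/T)\ge\ln\sum_{c,j}q_{cj}$. ∎

**Lemma 3 (midpoint inequality).** *For any $(H,W)$, we have $m_c\in\mathbb S$, $\|m_c-w_c\|^2\le\varepsilon_c$, and*
$$\langle h_c-h_j,\,w_c-w_j\rangle\le(1-\lambda_{cj})\|m_c-m_j\|^2.$$

*Proof.* First drop the index. Put $r=\sqrt{3+t^2}\le2$, so that $s=r-t$ and $\varepsilon=2-2t$. Then
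$$\|h+sw\|^2=1+(s+t)^2-t^2=4,\qquad \|m-w\|^2=2-r=\frac{1-t^2}{2+r}\le\varepsilon,$$
and
$$s-1=\frac{r^2-(1+t)^2}{r+1+t}=\frac{\varepsilon}{r+1+t}\ge\frac\varepsilon4.$$
Now let $a=m_c-m_j$, $b=w_c-w_j$ and $\bar s=(s_c+s_j)/2\ge1+2\lambda_{cj}$. We have $h_c-h_j=2a-(s_cw_c-s_jw_j)$ and
$$\langle s_cw_c-s_jw_j,\,b\rangle=(s_c+s_j)(1-\langle w_c,w_j\rangle)=\bar s\|b\|^2.$$
Completing the square gives
$$\langle h_c-h_j,b\rangle=2\langle a,b\rangle-\bar s\|b\|^2\le\frac{\|a\|^2}{\bar s}.$$
Finally, $1/(1+2\lambda)\le1-\lambda$ for $0\le\lambda\le\frac12$. ∎

**Lemma 4.** *For any configuration $M$ and probability vector $p$, some $X\in\mathbb S^C$ satisfies $E(X)\le E(M,p)+\frac1{4C}$.*

*Proof.* Let $\psi$ be the piecewise linear function equal to $y^2$ at the integers, so that $\psi(y)\le y^2+\frac14$. Define
$$\Phi(y)=\sum_{c\ne j}y_cy_jk(m_c,m_j)+\sum_c\psi(y_c).$$
Start from $y=Cp$, where $\Phi(y)\le C^2E(M,p)+C/4$.

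If $y$ is not integral, it has two non-integer coordinates $c,j$, since its sum is $C$. Consider the interval of $\tau$ around $0$ that ends on each side when $y_c+\tau$ or $y_j-\tau$ reaches an integer. On this interval, $\tau\mapsto\Phi(y+\tau(e_c-e_j))$ is a quadratic with leading coefficient $-2k(m_c,m_j)$, so it is concave. Moving to the better endpoint does not increase $\Phi$ and makes one more coordinate an integer.

The process ends at a nonnegative integer vector with sum $C$. If $X$ contains $y_c$ copies of each $m_c$, then $C^2E(X)=\Phi(y)$. ∎

## B Proofs of Main Results

### Proof of Theorem 1

Apply Lemma 2 with $Z_{cj}=\beta\langle h_c,w_j-w_c\rangle$. By Lemma 3,
$$\frac{Z_{cj}+Z_{jc}}2=-\frac\beta2\langle h_c-h_j,w_c-w_j\rangle\ge(1-\lambda_{cj})\ln k(m_c,m_j).\qquad∎$$

### Proof of Theorem 2

Jensen's inequality gives $R(X,X)=\frac1C\sum_c\ln\sum_jk(x_c,x_j)\le U(X)$.

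For any $(H,W)$, Theorem 1 gives $R(H,W)\ge\ln(C\,E(M,p))$. We have $E(M,p)\ge E_\sigma$ and $E(M,p)\ge\sum_cp_c^2\ge1/C$. The configuration $X$ of Lemma 4 therefore satisfies $E(X)\le e^\Delta E(M,p)$, and so $U(X)\le R(H,W)+\Delta$. ∎

### Proof of Theorem 3

By Lemma 1, it suffices to consider minimizers $(H^\beta,W^\beta)$ of $R$ that converge to some $(H,W)$ along a sequence $\beta\to\infty$. Write
$$A^\beta_{cj}=\langle h^\beta_c,w^\beta_j-w^\beta_c\rangle\to A_{cj}.$$
The symbols $m_c$ and $\lambda_{cj}$ refer to the limit $(H,W)$.

*Step 1: the limit has margin at least $\delta^*$.* Comparison with $(X,X)$ for an optimal code $X$ gives $\pi_c\ell^\beta_c\le Ce^{-\beta\delta^*}$. In particular, $\ell_c^\beta\to0$. For $j\ne c$ and large $\beta$,
$$e^{\beta A^\beta_{cj}}\le e^{\ell_c^\beta}-1\le2\ell_c^\beta,$$
and hence $A_{cj}\le-\delta^*$. With $D_{cj}:=\frac12\|m_c-m_j\|^2$, Lemma 3 yields
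$$\delta^*\le-\tfrac12(A_{cj}+A_{jc})\le(1-\lambda_{cj})D_{cj}.\tag{4}$$
Thus $D_{cj}>0$ for all $c\ne j$.

*Step 2: a competitor.* Suppose that $B=\{c:h_c\ne w_c\}$ is nonempty. For each $c\in B$, replace both $h_c^\beta$ and $w_c^\beta$ by $m(h_c^\beta,w_c^\beta)$, and leave the other classes unchanged. Mark the quantities of this competitor with a tilde.

Since $m_c=h_c=w_c$ for $c\notin B$, the competitor converges to $(M,M)$. Therefore $\tilde A^\beta_{cj}\to-D_{cj}$ for all $c\ne j$. The inequality $\ln x\le x-1$ gives
$$\tilde R-R\le\sum_{c\ne j}a_c\Big(e^{\beta\tilde A^\beta_{cj}}-e^{\beta A^\beta_{cj}}\Big),\qquad a_c:=\pi_ce^{-\ell_c^\beta}.\tag{5}$$
For large $\beta$ we have $\pi_{\min}/2\le a_c\le1$, where $\pi_{\min}=\min_c\pi_c$.

*Step 3: comparison pair by pair.* Group the terms $(c,j)$ and $(j,c)$ in (5). A pair disjoint from $B$ contributes exactly zero.

For a pair meeting $B$, the two positive terms sum to at most $2e^{-\beta(D_{cj}+o(1))}$. By the AM–GM inequality and (4), the two subtracted terms sum to at least
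$$\pi_{\min}\,e^{\beta(A^\beta_{cj}+A^\beta_{jc})/2}\ge\pi_{\min}\,e^{-\beta((1-\lambda_{cj})D_{cj}+o(1))}.$$
Such a pair has $\lambda_{cj}D_{cj}>0$, so its contribution is negative for large $\beta$. There are finitely many pairs, and at least one meets $B$. Hence $\tilde R<R$ for large $\beta$, contradicting minimality.

Thus $H=W$. Step 1 now reads $1-\langle w_c,w_j\rangle\ge\delta^*$ for all $c\ne j$. ∎

### Proof of Theorem 4

If a unit vector $h$ satisfies $\langle h,w_c-w_j\rangle\ge r$ for all $j\ne c$, then $w_c$ has distance at least $r$ from $\operatorname{conv}\{w_j\}_{j\ne c}$. Taking $h=w_c$ shows that $\rho(W)\ge\delta(W)$.

Now let $\rho(W)>0$. Let $v_c$ be the point of $\operatorname{conv}\{w_j\}_{j\ne c}$ nearest to $w_c$, and put $h_c=(w_c-v_c)/\|w_c-v_c\|$. The projection inequality $\langle h_c,w_j-v_c\rangle\le0$ gives
$$\langle h_c,w_c-w_j\rangle\ge\rho(W)\qquad(j\ne c).\tag{6}$$
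Add (6) for $(c,j)$ and $(j,c)$, and apply Lemma 3:
$$\rho(W)\le(1-\lambda_{cj})\big(1-\langle m_c,m_j\rangle\big).\tag{7}$$
Hence $\delta(W)\le\rho(W)\le\delta(M)\le\delta^*$, which proves part 1.

If $W$ is a softmax code, then $\rho(W)=\delta^*$, so $M$ is an optimal code. If $h_c\ne w_c$, then $\lambda_{cj}>0$ for all $j$, and (7) shows that $c$ is a rattler of $M$. If $h_c=w_c$, then $m_c=w_c$. This proves part 2.

Under the hypothesis of part 3, at most one index has $h_c\ne w_c$. Every pair therefore contains an index $c$ with $h_c=w_c$, and (6) gives $1-\langle w_c,w_j\rangle\ge\delta^*$. Thus $W$ is an optimal code. ∎

### Proof of Theorem 5

Let $\varphi(t)=e^{\beta(t-1)}$. As a function of the squared distance $2-2t$, it is strictly completely monotonic. We use two results of Cohn & Kumar (2007).

- **(a)** There are a polynomial $P\le\varphi$ on $[-1,1)$ and a number $\alpha$ such that $P(\langle x,y\rangle)-\alpha$ is a positive semidefinite kernel on $\mathbb S$ and $\sum_{c\ne j}k(x_c,x_j)=C^2\alpha-CP(1)$. This is the auxiliary function of their Proposition 4.1, constructed in their Sections 5–7.
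- **(b)** Any set of $C$ distinct points with the same energy as $X$ is sharp, or a regular 600-cell, respectively (their Theorem 1.2).

Put $\gamma=1-P(1)$, so that $E(X)=\alpha+\gamma/C$. The function $\varphi-P$ is continuous, nonnegative and not identically zero on $[-1,1]$. Hence
$$E(X)\ge E_\sigma>\iint P(\langle x,y\rangle)\,d\sigma\,d\sigma\ge\alpha,$$
and so $\gamma>0$.

For any configuration $M$ and positive probability vector $p$, writing $\varphi=P+(\varphi-P)$ gives
$$E(M,p)\ge\alpha+\gamma\sum_{c,j:\,m_c=m_j}p_cp_j\ge\alpha+\frac\gamma C=E(X).$$
Equality requires that $p=u$ and that the $m_c$ be distinct. By Theorems 1 and 2, every $(H,W)$ satisfies
$$R(H,W)\ge\ln\Big(C\sum_{c,j}p_cp_jk(m_c,m_j)^{1-\lambda_{cj}}\Big)\ge\ln\big(C\,E(M,p)\big)\ge U(X)\ge R(X,X).$$
Thus $\min R=U(X)$, and the minimum is attained at $(X,X)$.

At any minimizer, the whole chain consists of equalities. Then $p=u$, and $k(m_c,m_j)<1$ for $c\ne j$. The second equality forces $\lambda_{cj}=0$ for $c\ne j$. Hence $H=W=M$ and $E(W)=E(X)$, and (b) applies.

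Conversely, any configuration $W$ allowed in the statement can serve as $X$, so $(W,W)$ is a minimizer. ∎

### Proof of Theorem 6

If $X$ consists of independent uniform points, the mean of $E(X)$ is at most $E_\sigma+1/C$. Theorem 2 then gives $\min G\le\ln(1+1/(CE_\sigma))\le e^\beta/C$.

For a given $(H,W)$, let $Q$ be the sum in Theorem 1. Since $E_\sigma\le Q\le1$, we have $\ln(Q/E_\sigma)\ge Q-E_\sigma$. Also, $k\ge e^{-2\beta}$ implies
$$k(x,y)^{1-\lambda}\ge k(x,y)+\beta e^{-2\beta}\lambda\,(1-\langle x,y\rangle).$$
With $\bar m=\sum_cp_cm_c$, Theorem 1 therefore yields
$$G\ge\mathrm{KL}(u\|p)+\|\mu_{M,p}-\sigma\|_k^2+\frac{\beta e^{-2\beta}}8\sum_cp_c\varepsilon_c\big(1-\langle m_c,\bar m\rangle\big).\tag{8}$$
All three terms are nonnegative. Below, $\lesssim$ hides constants that depend only on $\beta$.

The term $r=1$ of (2) gives $\|\bar m\|^2\lesssim G$. If $\|\bar m\|\le\frac12$, the last term of (8) gives $\sum_cp_c\varepsilon_c\lesssim G$. Otherwise, $\sum_cp_c\varepsilon_c\le4\le16\|\bar m\|^2\lesssim G$.

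Because $Ce^{-2\beta}\le e^{\ell_c}\le Ce^{2\beta}$, we have $p_c\ge e^{-4\beta}/C$. Hence $\bar\varepsilon:=\frac1C\sum_c\varepsilon_c\lesssim G$.

In the norm $\|\cdot\|_k$, a unit point mass has norm $1$. Two unit point masses at $x$ and $y$ are at squared distance $2-2k(x,y)\le\beta\|x-y\|^2$. The triangle inequality and Lemma 3 give
$$\|\mu_{W,u}-\sigma\|_k\le\sqrt{\beta\bar\varepsilon}+\|u-p\|_1+\|\mu_{M,p}-\sigma\|_k\lesssim\sqrt G,$$
where the last step uses (8) and Pinsker's inequality. ∎

## C Discussion on Relaxing Assumptions

### C.1 When the Loss Is Symmetrized

The CLIP loss is $R^{\rm sym}(H,W)=\frac12\big(R(H,W)+R(W,H)\big)$ with $\pi=u$. It satisfies $R^{\rm sym}\ge\min R$ and $R^{\rm sym}(X,X)=R(X,X)$, so Theorems 2 and 5 hold for it. Theorem 6 holds with $2\kappa_\beta$, because $G(W,H)\ge0$.

Theorem 3 holds as well. Step 1 applies to both directions with an extra factor of $2$. The reversed logits $A'_{cj}=\langle w_c,h_j-h_c\rangle$ satisfy $A'_{cj}+A'_{jc}=A_{cj}+A_{jc}$, and for the competitor they also tend to $-D_{cj}$. Step 3 then shows that the same competitor lowers both halves of the loss.

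### C.2 When Normalization Is Replaced by Weight Decay

For $h_c,w_c\in\mathbb R^d$ and free biases $b_c\in\mathbb R$, consider
$$F=\frac1C\sum_c\ln\sum_je^{\langle h_c,w_j-w_c\rangle+b_j-b_c}+\frac\eta{2C}\sum_c\big(\|h_c\|^2+\|w_c\|^2\big).$$
Let $J$ be the minimum of $\sum_c\|x_c\|^2$ subject to $\|x_c-x_j\|^2\ge2$ for all $c\ne j$. This is the problem of packing with least second moment, studied in the plane by Graham & Sloane (1990).

**Proposition 1.** *Let $L=\ln(1/\eta)$. As $\eta\to0$, every accumulation point of $(H,W)/\sqrt L$ over minimizers of $F$ has the form $(X,X)$, where $X$ attains $J$.*

*Proof.* For an optimal packing $X$, the choice $h_c=w_c=\sqrt L\,x_c$ and $b_c=-L\|x_c\|^2/2$ gives exponents $-L\|x_c-x_j\|^2/2$. Hence $\min F\le\eta(C+LJ/C)$.

Write a minimizer as $h_c=\sqrt L(x_c+y_c)$ and $w_c=\sqrt L(x_c-y_c)$. The penalty term gives
$$\sum_c\big(\|x_c\|^2+\|y_c\|^2\big)\le J+C^2/L.\tag{9}$$
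Each class has loss at most $\eta(C^2+LJ)$, so each exponent with $j\ne c$ is at most $-L+O(\ln L)$. Adding the exponents for $(c,j)$ and $(j,c)$ cancels the biases and gives
$$\|x_c-x_j\|^2-\|y_c-y_j\|^2\ge2-o(1).$$
Any limit of $(x_c)$ is therefore feasible. By (9), it attains $J$ and the corresponding $y_c$ tend to $0$. ∎

### C.3 When Two Rattlers Can Meet

The following example shows that removing the hypothesis in part 3 of Theorem 4 would have consequences for the Tammes problem itself.

**Proposition 2.** *For $(d,C)=(8,217)$, either $\delta^*>\frac12$ or some softmax code is not an optimal code.*

*Proof.* Take the 240 normalized $E_8$ roots in standard coordinates. Let $x=e_1$ and $y=\frac12(e_1+e_2+e_3+e_4)$, so that $\langle x,y\rangle=\frac12$.

Each of $x$ and $y$ has inner product $1/\sqrt2$ with 14 roots, and at most $1/(2\sqrt2)$ with the others. The two sets of 14 share 3 roots. Delete these 25 roots and add $x$ and $y$, leaving 217 points.

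Assign to each root itself as its feature. For small $\tau>0$, assign to $x$ and $y$ the normalizations of $x-\tau y$ and $y-\tau x$. The margins $\langle h_c,w_c-w_j\rangle$ between $x$ and $y$ equal
$$\frac{1+\tau}{2\sqrt{1-\tau+\tau^2}}>\frac12.$$
All other margins involving $x$ or $y$ also exceed $\frac12$, and those between two roots are at least $\frac12$.

Moving $y$ slightly toward $x$ preserves these inequalities. The resulting $W$ has $\rho(W)\ge\frac12>\delta(W)$, so $\delta^*\ge\frac12$ by Theorem 4. If $\delta^*=\frac12$, then $W$ is a softmax code but not an optimal code. ∎

## D Relationship to the Sigmoid Loss

Bangachev et al. (2025, Problem 1) ask for the largest number $N(d,\gamma,b)$ of pairs $h_c,w_c\in\mathbb S$ such that
$$\langle h_c,w_c\rangle\ge b+\gamma,\qquad \langle h_c,w_j\rangle\le b-\gamma\quad(c\ne j).$$
They obtained partial results, including a lower bound by lifting spherical codes. Midpoints give an upper bound of the same form. Let $A(d,\alpha)$ be the largest size of a set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\alpha$.

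**Proposition 3.** *Let $\gamma>0$, $b+\gamma\le1$, $3\gamma\le1+b$, and $\alpha=\frac{1+b-3\gamma}{1+b+\gamma}$. Then*
$$A(d-1,\alpha)\le N(d,\gamma,b)\le A(d,\alpha).$$

*Proof.* Put $a=\sqrt{(1+b+\gamma)/2}\in(0,1]$, so that $a^2(1+\alpha)=1+b-\gamma$.

Given a code $(x_c)$ in $\mathbb R^{d-1}$, set $h_c=(ax_c,\sqrt{1-a^2})$ and $w_c=(ax_c,-\sqrt{1-a^2})$. Then $\langle h_c,w_j\rangle=a^2(1+\langle x_c,x_j\rangle)-1$, which proves the lower bound.

For the upper bound, let $v_c=(h_c+w_c)/2$ and $r_c=\|v_c\|$. Then $\langle h_c,w_c\rangle=2r_c^2-1$, so $r_c\ge a$. For $c\ne j$,
$$\|v_c-v_j\|^2\ge\langle h_c-h_j,w_c-w_j\rangle\ge2r_c^2+2r_j^2-2(1+b-\gamma).$$
Expanding the left side and using $r_c^2+r_j^2\ge2r_cr_j$ gives
$$\langle v_c,v_j\rangle\le a^2(1+\alpha)-r_cr_j\le\alpha\,r_cr_j.$$
The unit vectors $v_c/r_c$ thus have pairwise inner products at most $\alpha$. ∎
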